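# UCB for Large-Scale Pure Exploration: Sample Optimality by Counting Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** A broad class of upper confidence bound (UCB) algorithms is known to be sample optimal for large-scale ranking and selection when the variances are uniformly bounded and the best mean is separated from the rest. The existing proof uses two series identities from the fluctuation theory of random walks, followed by a separate analysis of a stopped martingale and its overshoot. We replace all of these by one elementary inequality: the number of records set by a walk is at least the sum of its steps, each capped at one. The resulting proof is short and self-contained. It recovers the theorem in full, with better constants and a guarantee for finitely many alternatives. The same argument also gives sample optimality under infinite variance.

## 1. Introduction

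In ranking and selection (R&S), a limited sampling budget is spent on $k$ alternatives in order to find the one with the largest mean. When $k$ is large, a basic question is whether a budget proportional to $k$ keeps the probability of correct selection (PCS) away from zero. Algorithms with this property are called sample optimal (Zhong and Hong 2022, Hong et al. 2022).

Li, Fan, and Hong (2025), hereafter LFH, answer this question for UCB algorithms whose exploration bonus depends only on an alternative's own sample size. Their main result, Theorem 1 of that paper, shows that a fixed mean gap and a uniform variance bound suffice. No sub-Gaussian assumption is needed.

Their proof reduces the theorem to three estimates for a random walk with positive drift. One bounds the probability that the walk stays positive forever. The other two bound the mean and the second moment of the first time it is positive. LFH obtain the first two from Spitzer-type series identities, quoted from Siegmund (1985). The third takes a further argument with a quadratic martingale and an overshoot estimate.

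In this paper, we derive all three estimates from one deterministic inequality about records, whose proof takes three lines. Taking expectations in the inequality gives the first estimate. Stopping it at the first record gives the second, and squaring the stopped inequality gives the third. No fluctuation identity is needed, and the overshoot is never estimated.

The shorter proof also gives more. The limiting PCS bound improves from $\exp(-\pi^2\bar\sigma^2/(6\gamma_0^2))$ to $\gamma_0^2/(\gamma_0^2+\bar\sigma^2)$, where $\bar\sigma^2$ bounds the variances and $\gamma_0$ is a margin smaller than the mean gap. The required budget does not increase. The argument also extends below finite variance, which answers the indifference-zone case of a question in the concluding section of LFH.

### 1.1. Related Literature

The closest work is LFH, and we know of no other proof of their theorem. It builds on the boundary-crossing perspective that Li, Fan, and Hong (2023) introduced for the greedy procedure with Gaussian observations. We keep the outer structure of LFH: the comparison with a fixed boundary, the halving of the remaining gap, the batching of observations, and the final use of Chebyshev's inequality. These steps are short, and we prove them again. What we replace is the probabilistic core, namely their Lemmas 2 and 4 and the identities behind them.

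Our tools have classical origins. Lemma 1 is a variant of the lemma of Pliss (1972) from dynamical systems, combined with the truncation familiar from the elementary renewal theorem. The time reversal in Lemma 2 is the duality principle of Feller (1971, Section XII.2), and the moment calculation is the one behind Wald's identities.

The first two bounds of Lemma 2 are not new as statements. Part (a) follows from the one-sided maximal inequality of Marshall (1960), applied to sample means in reverse time. Part (b) follows from the overshoot bound of Lorden (1970). Finiteness of the second moment in part (c) is also classical (see Gut 1974). We use none of these results. Our contribution is the observation that one pathwise inequality supplies all three bounds, with constants good enough to imply the theorem of LFH.

Section 2 states the problem. Section 3 reduces the PCS to random walks and presents the record inequality. Section 4 establishes sample optimality, Section 5 gives two extensions, and Section 6 concludes. The remaining proofs are in the E-Companion.

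## 2. Problem Statement

This section recalls the setting and the algorithm of LFH.

### 2.1. Notations and Preliminaries

There are $k\ge2$ alternatives. Alternative $i$ produces i.i.d. observations $X_{i,1},X_{i,2},\dots$, distributed as $X_i$, with finite mean $\mu_i$. The $k$ streams are mutually independent, and their distributions may change with $k$. Alternative 1 has the largest mean, and the PCS is the probability of selecting it with a total budget $B$. We write $\bar X_i(n)$ for the average of the first $n$ observations of alternative $i$, and $x^+=\max\{x,0\}$.

**Definition 1 (Sample Optimality).** An algorithm is sample optimal if, for some $c>0$, the budget $B=ck$ yields $\liminf_{k\to\infty}\mathrm{PCS}>0$.

### 2.2. The Meta-UCB Algorithm

Let $n_i$ be the current sample size of alternative $i$, and let $U_i(n_i)$ be its UCB value. Ties may be broken arbitrarily.

**Algorithm 1 (Meta-UCB).**

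1. Observe each alternative once.
2. While $\sum_i n_i<B$, take one more observation from an alternative that maximizes $U_i(n_i)$.
3. Select an alternative that maximizes $n_i$.

**Assumption 1.** $U_i(n)=\bar X_i(n)+f(n)$, where $f\ge0$ is deterministic and $f(n)\to0$ as $n\to\infty$.

The greedy procedure ($f=0$) and UCB-E of Audibert et al. (2010) are examples.

## 3. PCS Analysis of the Meta-UCB Algorithm

Section 3.1 gives a sufficient condition for correct selection. Section 3.2 provides the estimates needed to bound its probability.

### 3.1. The Boundary-Crossing Reduction

Fix a sample path and a number $\theta$, and suppose that $U_1(n)\ge\theta$ for all $n$. Suppose also that each alternative $i\ge2$ has a positive integer $N_i$ with $U_i(N_i)<\theta$. If $n_i$ reaches $N_i$, then alternative $i$ ranks strictly below alternative 1 from that round on. Hence $n_i$ never exceeds $N_i$. If the $N_i$ sum to less than $B/2$, alternative 1 therefore receives more observations than all the others together. This proves the following fixed-boundary form of the reduction in LFH.

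**Property 1.** *Alternative 1 is selected on every sample path on which $U_1(n)\ge\theta$ for all $n\ge1$, $U_i(N_i)<\theta$ for all $i\ge2$, and $\sum_{i=2}^kN_i<B/2$.*

### 3.2. A Record-Counting Perspective

For real numbers $\xi_1,\xi_2,\dots$, let $S_0=0$ and $S_n=\xi_1+\dots+\xi_n$. Call $j\ge1$ a *record* if $S_j>\max\{S_0,\dots,S_{j-1}\}$, and let $K_n$ be the number of records among $1,\dots,n$.

A walk whose steps are at most 1 cannot reach height $s$ with fewer than $s$ records. The next lemma extends this remark to arbitrary steps. It is proved in Section EC.1.1.

**Lemma 1 (Record Inequality).** *For every real sequence and every $n\ge1$,*
$$\sum_{j=1}^n\min\{\xi_j,1\}\le K_n .$$

When the steps are i.i.d., the left side is itself a random walk, so its moments are easy to compute. This leads to the following lemma, proved in Section EC.1.2.

**Lemma 2 (Survival and Crossing Bounds).** *Let $\xi_1,\xi_2,\dots$ be i.i.d. with mean $a>0$ and variance at most $v<\infty$. Put $\rho=1+v/a^2$ and $\tau=\inf\{n\ge1:S_n>0\}$. Then*
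$$\text{(a) }\ \Pr\{S_n>0\text{ for all }n\ge1\}\ge\frac1\rho,\qquad\text{(b) }\ \mathrm E[\tau]\le\rho,\qquad\text{(c) }\ \mathrm E[\tau^2]\le5\rho^2 .$$

**Remark 1.** Parts (a) and (b) are sharp. Let $\xi_1$ equal $\rho a$ with probability $1/\rho$ and $0$ otherwise. Its mean is $a$ and its variance is $v$. The walk stays positive exactly when $\xi_1>0$, and $\tau$ is geometric with mean $\rho$.

## 4. Sample Optimality of the Meta-UCB Algorithm

We first state the hypotheses of LFH, and then apply Lemma 2 once to each alternative.

### 4.1. Variance and Indifference-Zone Conditions

**Assumption 2 (Uniformly Bounded Variances).** There is a finite $\bar\sigma^2$, independent of $k$, with $\operatorname{Var}(X_i)\le\bar\sigma^2$ for all $i$.

**Assumption 3 (Indifference Zone, IZ).** There is a $\gamma>0$, independent of $k$, with $\mu_i\le\mu_1-\gamma$ for all $i\ge2$.

### 4.2. Sample Optimality

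Fix $\gamma_0\in(0,\gamma)$, and put $\theta=\mu_1-\gamma_0$ and $b=(\gamma-\gamma_0)/2$. Let $n_0$ be any positive integer such that $f(n)\le b$ for all $n\ge n_0$.

For the best alternative, apply Lemma 2(a) to $\xi_j=X_{1,j}-\theta$, with $a=\gamma_0$ and $v=\bar\sigma^2$. Here $S_n>0$ means $\bar X_1(n)>\theta$. Since $f\ge0$, the event $\mathcal A=\{U_1(n)\ge\theta\text{ for all }n\ge1\}$ satisfies
$$\Pr(\mathcal A)\ge\frac{\gamma_0^2}{\gamma_0^2+\bar\sigma^2}.\tag{1}$$

For an alternative $i\ge2$, group the observations into batches of size $n_0$ and take
$$\xi_j=\mu_i+b-\frac1{n_0}\sum_{\ell=(j-1)n_0+1}^{jn_0}X_{i,\ell}.$$
Lemma 2 applies with $a=b$ and $v=\bar\sigma^2/n_0$, and the partial sums are $S_r=r\,(\mu_i+b-\bar X_i(n_0r))$. Let $\tau_i$ be the first time this walk is positive, and set $N_i=n_0\tau_i$. Parts (b) and (c) give
$$\mathrm E[N_i]\le C,\qquad \mathrm E[N_i^2]\le5C^2,\qquad\text{where}\quad C=n_0+\frac{4\bar\sigma^2}{(\gamma-\gamma_0)^2}.\tag{2}$$
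In particular, $N_i$ is almost surely finite. Since $\bar X_i(N_i)<\mu_i+b$ and $N_i\ge n_0$,
$$U_i(N_i)<\mu_i+2b\le\theta.\tag{3}$$

Property 1 and Chebyshev's inequality now give the theorem. The calculation is in Section EC.1.3.

**Theorem 1 (IZ Sample Optimality).** *Let Assumptions 1–3 hold, and let $\gamma_0$, $n_0$ and $C$ be as above. If $B=ck$ with $c>2C$, then for every $k\ge2$,*
$$\mathrm{PCS}\ge\frac{\gamma_0^2}{\gamma_0^2+\bar\sigma^2}\left(1-\frac{20\,C^2}{(c-2C)^2\,k}\right).\tag{4}$$
*In particular,*
$$c>2n_0\exp\left(\frac{2\pi^2\bar\sigma^2}{3n_0(\gamma-\gamma_0)^2}\right)\quad\Longrightarrow\quad\liminf_{k\to\infty}\mathrm{PCS}\ge\exp\left(-\frac{\pi^2\bar\sigma^2}{6\gamma_0^2}\right)>0,\tag{5}$$
*and the meta-UCB algorithm is sample optimal.*

Statement (5) is Theorem 1 of LFH, with the same hypotheses and constants. The limit in (4) can be much larger. For $\bar\sigma=1$ and $\gamma_0=0.05$ it equals $1/401$, whereas the bound in (5) is about $e^{-658}$.

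## 5. Extensions and Discussions

Theorem 1 does not depend on this section. Section 5.1 weakens Assumption 2, and Section 5.2 treats a configuration that violates Assumption 3.

### 5.1. Moving Below Finite Variance

Parts (a) and (b) of Lemma 2 use the variance only to show that the capped steps have positive mean. A first-moment tail condition is enough for this purpose, as shown in Section EC.1.4.

**Proposition 1.** *Let Assumptions 1 and 3 hold. Suppose that some $t\ge0$ satisfies*
$$\mathrm E\big[(|X_i-\mu_i|-t)^+\big]\le\gamma/6\qquad\text{for all }k\text{ and }i.$$
*Put $\rho=2+6t/\gamma$, and let $n_0$ be a positive integer with $f(n)\le\gamma/3$ for all $n\ge n_0$. If $B=ck$ with $c>2n_0\rho$, then for every $k\ge2$,*
$$\mathrm{PCS}\ge\frac1\rho\left(1-\frac{2n_0\rho}{c}\right)>0 .$$

Such a $t$ exists whenever the centered observations are uniformly integrable. A uniform bound on $\mathrm E|X_i-\mu_i|^p$ for a single $p>1$ is therefore sufficient for sample optimality. The algorithm itself is unchanged, since capping occurs only in the analysis.

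### 5.2. Shrinking Mean Gaps

The batch size may also vary with the alternative. This recovers the sample optimality that LFH prove for polynomially shrinking gaps in their Proposition 1. The proof, in Section EC.1.5, keeps their treatment of the best alternative.

**Proposition 2.** *Let Assumption 2 hold, and let $\mu_i=\mu_1-(i/k)^\beta$ for $i\ge2$, where $0<\beta<1/2$. Fix $\alpha\in(0,1)$ and a positive $A\ge\pi\bar\sigma/\sqrt{3\alpha}$, and use the bonus $f(n)=A\log_2(2n)/\sqrt n$. There is a finite $D$, depending only on $\beta$, $A$ and $\bar\sigma$, such that $B=ck$ with $c>2D$ gives $\liminf_{k\to\infty}\mathrm{PCS}\ge1-\alpha$.*

## 6. Concluding Remarks

Sample optimality of the meta-UCB algorithm rests on two facts: the best alternative may stay above a boundary forever, and the others fall below it quickly. Both hold because a walk with positive drift sets records at a positive rate, and Lemma 1 bounds that rate directly.

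The argument relies on the sample mean being a normalized sum. It does not cover UCB values built from other estimators, for which LFH conjecture a similar result. Finding a substitute for the record inequality in that setting is a natural next step.

---

# E-Companion

## EC.1. Proofs

### EC.1.1. Proof of Lemma 1

The running maximum $\max\{S_0,\dots,S_j\}$ starts at $0$ and increases only at records. At a record $j$, it increases by at most $\xi_j\le1+(\xi_j-1)^+$. Hence
$$S_n\le\max\{S_0,\dots,S_n\}\le K_n+\sum_{j=1}^n(\xi_j-1)^+ .$$
Subtract the last sum and use $x-(x-1)^+=\min\{x,1\}$. ∎

### EC.1.2. Proof of Lemma 2

We have $\mathrm E[\xi_1^2]\le\rho\,(\mathrm E[\xi_1])^2$. Multiplying all steps by a positive constant affects neither this inequality nor the signs of the $S_n$. We may therefore assume that $\mathrm E[\xi_1]=2/\rho$, and then $\mathrm E[\xi_1^2]\le4/\rho$.

Let $Z_j=\min\{\xi_j,1\}$. Since $x-x^2/4$ is at most both $x$ and $1$, we have $Z_j\ge\xi_j-\xi_j^2/4$. Also $|Z_j|\le|\xi_j|$. Thus
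$$\mathrm E[Z_1]\ge1/\rho,\qquad\operatorname{Var}(Z_1)\le4/\rho.$$

*Part (a).* Time $j$ is a record exactly when the sums $\xi_j,\ \xi_j+\xi_{j-1},\ \dots,\ \xi_j+\dots+\xi_1$ are all positive. Reversing the order of the first $j$ steps shows that this has probability $p_j=\Pr\{S_1>0,\dots,S_j>0\}$. Taking expectations in Lemma 1 gives
$$n/\rho\le \mathrm E[K_n]=p_1+\dots+p_n.$$
The $p_j$ decrease to the probability in (a). Dividing by $n$ and letting $n\to\infty$ proves (a).

*Parts (b) and (c).* Fix $n$, and put
$$T=\min\{\tau,n\},\qquad M=\sum_{j=1}^n\mathbf 1\{\tau\ge j\}\,(\mathrm E[Z_1]-Z_j).$$
No record occurs before $\tau$, so $K_T\le1$. Lemma 1 holds on every path, and hence
$$0\le T/\rho\le T\,\mathrm E[Z_1]=\sum_{j=1}^TZ_j+M\le1+M.\tag{EC.1}$$

The indicator $\mathbf 1\{\tau\ge j\}$ and the first $j-1$ terms of $M$ are functions of $\xi_1,\dots,\xi_{j-1}$, which are independent of $Z_j$. The terms of $M$ therefore have mean zero and are uncorrelated. Taking expectations in (EC.1) gives $\mathrm E[T]\le\rho$. It follows that
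$$\mathrm E[M^2]=\operatorname{Var}(Z_1)\sum_{j=1}^n\Pr\{\tau\ge j\}=\operatorname{Var}(Z_1)\,\mathrm E[T]\le4 .$$
Squaring (EC.1) now gives $\mathrm E[T^2]\le\rho^2(1+\mathrm E[M^2])\le5\rho^2$. Letting $n\to\infty$ proves (b) and (c) by monotone convergence. ∎

### EC.1.3. Proof of Theorem 1

The event $\mathcal A$ and the variables $N_2,\dots,N_k$ depend on different streams, so they are independent. By (2), the sum $W=\sum_{i=2}^kN_i$ has mean at most $Ck$ and variance at most $5C^2k$. Chebyshev's inequality gives
$$\Pr\{W\ge ck/2\}\le\frac{5C^2k}{(c/2-C)^2k^2}=\frac{20\,C^2}{(c-2C)^2\,k}.$$
By (3) and Property 1,
$$\mathrm{PCS}\ge\Pr(\mathcal A)\,\Pr\{W<ck/2\}.\tag{EC.2}$$
Together with (1), this proves (4).

For (5), use $1+x\le e^{\pi^2x/6}$, which holds for $x\ge0$. The choices $x=4\bar\sigma^2/(n_0(\gamma-\gamma_0)^2)$ and $x=\bar\sigma^2/\gamma_0^2$ give
$$C\le n_0\exp\left(\frac{2\pi^2\bar\sigma^2}{3n_0(\gamma-\gamma_0)^2}\right),\qquad\frac{\gamma_0^2}{\gamma_0^2+\bar\sigma^2}\ge\exp\left(-\frac{\pi^2\bar\sigma^2}{6\gamma_0^2}\right).$$
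The hypothesis of (5) thus implies $c>2C$, and its conclusion follows by letting $k\to\infty$ in (4). ∎

### EC.1.4. Proof of Proposition 1

Use the walks of Section 4.2 with $\gamma_0=\gamma/3$, so that $b=\gamma/3$ as well. Every step has the form $\xi=a+Y$, where $a=\gamma/3$ and $Y$ is, up to sign, an average of centered observations from one alternative.

Put $h=a+t$. By convexity, $\mathrm E[(\xi-h)^+]=\mathrm E[(Y-t)^+]\le\gamma/6=a/2$. Hence
$$\mathrm E[\min\{\xi/h,1\}]=\frac{a-\mathrm E[(\xi-h)^+]}{h}\ge\frac a{2h}=\frac1\rho.$$

The proofs of Lemma 2(a) and (b) use only that the rescaled, capped steps are i.i.d. and integrable with mean at least $1/\rho$. Applied to the steps $\xi_j/h$, they give $\Pr(\mathcal A)\ge1/\rho$ and $\mathrm E[W]\le n_0\rho k$. Markov's inequality yields $\Pr\{W\ge ck/2\}\le2n_0\rho/c$. Since (3) and (EC.2) hold as before, the claim follows. ∎

### EC.1.5. Proof of Proposition 2

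Take $\theta=\mu_1$ and $\mathcal A=\{U_1(n)\ge\mu_1\text{ for all }n\ge1\}$. We first repeat the dyadic estimate of LFH. Let $Q_n=n(\bar X_1(n)-\mu_1)$. Kolmogorov's maximal inequality gives $\Pr\{\max_{n\le N}|Q_n|\ge x\}\le N\bar\sigma^2/x^2$ for $x>0$. If $U_1(n)<\mu_1$ with $2^{r-1}\le n<2^r$, then $|Q_n|\ge nf(n)\ge Ar2^{(r-1)/2}$. Therefore
$$1-\Pr(\mathcal A)\le\sum_{r\ge1}\frac{2\bar\sigma^2}{A^2r^2}=\frac{\pi^2\bar\sigma^2}{3A^2}\le\alpha .$$

For $i\ge2$, let $b_i=(i/k)^\beta/2$, and let $m_i$ be the least positive integer with $f(n)\le b_i$ for all $n\ge m_i$. Define $N_i$ as in Section 4.2, with $(m_i,b_i)$ in place of $(n_0,b)$. Then $U_i(N_i)<\mu_i+2b_i=\theta$, and Lemma 2 gives
$$\mathrm E[N_i]\le C_i,\qquad \mathrm E[N_i^2]\le5C_i^2,\qquad\text{where}\quad C_i=m_i+\bar\sigma^2/b_i^2.$$

Fix $s\in(\beta,1/2)$ and put $q=\beta/s\in(2\beta,1)$. Since $f(n)=O(n^{-s})$, we have $m_i=O(b_i^{-1/s})$. Thus $C_i\le L(k/i)^q$ for a constant $L$ independent of $i$ and $k$. With $D=L/(1-q)$, the sum $W=\sum_{i=2}^kN_i$ satisfies
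$$\mathrm E[W]\le\sum_{i=2}^kC_i\le Dk,\qquad\operatorname{Var}(W)\le5\Big(\max_iC_i\Big)\sum_{i=2}^kC_i\le5LDk^{1+q}=o(k^2).$$
For $c>2D$, Chebyshev's inequality gives $\Pr\{W<ck/2\}\to1$. Property 1 and independence again give (EC.2), which completes the proof. ∎
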